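# Imputation-Powered Inference without Fully Observed Units: Missing Covariates as Gaussian Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imputation bias is usually corrected on the fully observed units, so precision is governed by their number $N_0$. When many covariates are incomplete, $N_0$ is typically zero. We extend the asymptotic normality theorem of Duan and Pelger (2026) to an unrestricted number of observation patterns by applying their correction block by block. For nonlinear moment functions of finitely many aggregates of the covariates, the estimator is asymptotically normal at the full-sample rate $\sqrt N$. This holds for any number of covariates, and even when $N_0=0$. The main requirement is that the moment function can be corrected for a Gaussian measurement error whose covariance is set by the imputation errors. The comparison with measurement error is sharp. For every bounded function and every sample size, the two problems have the same minimax error for its mean, up to constants. In a least favorable design, our estimator also attains the exact efficiency bound. The $\sqrt N$ theory extends to dependent and endogenous missingness with known sequential observation probabilities.

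**Keywords:** Missing Data, Imputation, Method of Moments, Measurement Error, Minimax Rates, Semiparametric Efficiency

## 1 Introduction

Many explanatory variables are assembled from a long list of items. Emissions are summed over sources, a genetic risk score over markers, and a survey scale over questions. Each item may be reported by most units, and yet no unit may report all of them. If 200 items are each missing independently with probability 10%, fewer than one unit in a billion is fully observed.

Duan and Pelger (2026) show how to use imputed covariates in a general moment problem. Their main result, Theorem 2, gives asymptotic normality for a fixed number of observation patterns at rate $\sqrt{N_0}$, where $N_0$ counts the fully observed units. For $N_0=0$, they treat moments that are finite sums of low-dimensional components, as in linear regression. A probit probability or a Poisson score evaluated at a sum of many items has no such decomposition.

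This paper removes the dependence on $N_0$ and on the number of patterns. We divide the covariates into blocks with independent observation patterns, debias each block, and compose the corrections. A unit then helps to debias every block that it reports. With one block, the estimator and its limit theorem reduce to those of Duan and Pelger.

The difficulty is the variance. The composed correction has signed weights whose total size is exponential in the number of blocks. Our key result is an inequality showing that these weights cancel for moment functions of aggregated covariates. Let $\Sigma$ bound a weighted sum of the squared imputation errors. If the moment function can be corrected for $\mathcal N(0,\Sigma)$ measurement error, then it can be corrected for missingness, with a variance bound that is free of the number of blocks. No normal approximation is involved, and the correction is exactly unbiased.

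This inequality yields $\sqrt N$ inference with unknown observation probabilities and arbitrary dependence among the items. We also prove two converses. First, for the mean of any bounded function, missing items and Gaussian measurement error have the same minimax error up to constants. This gives a necessary and sufficient condition for the rate $\sqrt N$. Second, our bound on the asymptotic variance cannot be improved by any regular estimator, even by a constant factor.

Section 2 presents an example. Section 3 defines the model and the estimator, and Section 4 gives the inferential theory and the lower bounds. Section 5 treats dependent and endogenous missingness. Section 6 concludes, and the Appendix contains the proofs.

### 1.1 Related Literature

The paper connects three lines of work. The first is debiased inference with imputed data, which builds on Robins, Rotnitzky, and Zhao (1994) and Angelopoulos et al. (2023). Besides Duan and Pelger (2026), it includes Zhao and Candès (2025) and Chen, McCormick, Mukherjee, and Wu (2025). Berrett (2024) attains the efficiency bound for a fixed collection of patterns, and Xu, Testa, Lei, and Roeder (2026) approximate it in closed form. Both assume a positive fraction of complete cases. When single entries are missing independently, our weights have the same form as the inclusion–exclusion weights of Xu et al. We claim no novelty for their unbiasedness. Our contribution is the theory when the number of patterns is unbounded and complete cases are absent.

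The second line studies independently missing coordinates. The closest paper is Ray Choudhury, Verchand, Samworth, and Pananjady (2026). For correctly specified logistic regression, they obtain minimax risk bounds that can avoid the exponential cost of complete-case analysis. Goel, Kane, and Klivans (2019) debias exponential losses coordinate by coordinate. Genans and Scornet (2026) remove imputation bias by extrapolation, and note that the variance can become prohibitive with many incomplete covariates. Polyanskiy, Suresh, and Wu (2017) find a threshold for the parametric rate in recovering a distribution from erased bits. We characterize the attainable rate for every bounded function of the aggregates, and we provide limit distributions and an efficiency bound for moment estimators.

The third line is the errors-in-variables literature, including conditional scores (Stefanski and Carroll, 1987), corrected scores (Stefanski, 1989; Nakamura, 1990), and linear functionals in deconvolution (Pensky, 2014). Our inequality carries its estimating functions over to missing data.

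Two of our tools are borrowed. The duality in our lower bound follows the approach of Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). Our treatment of empirical pattern frequencies uses the variance decomposition for Latin hypercube sampling (Stein, 1987; Owen, 1992, 1997), which Hakimi (2025) applies to $Z$-estimators.

## 2 Illustrative Example

### 2.1 Simple Setup

Each of $N$ i.i.d. units has a score $U=X_1+\dots+X_L$. The target is the average probit response $\mathbb E[\Phi(U)]$, where $\Phi$ is the standard normal distribution function.

Fix $p\in(0,1)$ and let $pN$ be an integer. Each item is recorded for $pN$ randomly chosen units, independently across items and of the data. Write $W_l=1$ if item $l$ is recorded. Imputations $\tilde X_l$, computed from always observed variables, are available for all units. With $\kappa=(1-p)/p$, we assume only that

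$$
\kappa\sum_{l=1}^L (X_l-\tilde X_l)^2\le\sigma^2 . \tag{1}
$$

The items may be dependent, and the imputations may be biased.

### 2.2 Existing Approaches and Limitations

The expected number of complete cases is $Np^L$. It tends to zero when $L/\log N\to\infty$, so methods that debias on complete cases are unavailable.

One could instead form $\hat U=\sum_l\{\tilde X_l+W_l(X_l-\tilde X_l)/p\}$, which is unbiased for $U$ with conditional variance at most $\sigma^2$. This resembles a measurement error problem. However, the error $\hat U-U$ is not Gaussian, and its variance is unknown and differs across units. Applying a Gaussian correction to $\hat U$ therefore leaves a bias.

### 2.3 Proposed Solution

We debias the distribution of each item. The signed measure

$$
\mu_l=\frac{W_l}{p}\,\delta_{X_l}+\Big(1-\frac{W_l}{p}\Big)\delta_{\tilde X_l} \tag{2}
$$

is observable and has conditional mean $\delta_{X_l}$. Hence

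$$
\int\Phi(x_1+\dots+x_L)\,\mu_1(dx_1)\cdots\mu_L(dx_L)
$$

is unbiased for $\Phi(U)$. Theorem 2 below shows that its variance is bounded uniformly in $L$ when $\sigma\le1$. This threshold cannot be raised by any other method.

**Proposition 1.** *Suppose $L/\log N\to\infty$. Over all distributions satisfying (1), the minimax root mean squared error for $\mathbb E[\Phi(U)]$ is of order $N^{-1/2}$ if $\sigma\le1$, and equals $N^{-1/(2\sigma^2)+o(1)}$ if $\sigma>1$.*

With many items, imputation quality thus determines the rate of convergence itself.

## 3 Main Model and Estimation

### 3.1 Problem Setup

The complete data $Z_i=(O_i,X_{i1},\dots,X_{iL})$, $i\le N$, are i.i.d. The vector $O_i$ is always observed and includes the outcome. Each $X_{il}$ is a block of covariates. The target $\theta_0$ is an interior point of $\Theta\subset\mathbb R^d$ that solves

$$
G(\theta)=\mathbb E[g_\theta(Z)]=0,\qquad g_\theta(Z)\in\mathbb R^d .
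$$

The dimension $d$ and the function $G$ are fixed. The number of blocks, their sizes and the law of $Z$ may change with $N$. We write $|\cdot|$ for the Euclidean or Hilbert norm.

Block $l$ of unit $i$ has a pattern label $J_{il}\in\{0,\dots,m_l\}$, where $0$ means that the block is fully observed. There are $\prod_l(m_l+1)$ possible unit-level patterns.

We split the units into a fixed number $K$ of folds of size $n=N/K$. Within a fold, $r_{lj}$ denotes the fraction of units with $J_{il}=j$. We condition on these fractions, assume $r_{l0}>0$, and suppress the fold index.

**Assumption 1 (Blockwise exogenous missingness).** *For each fold and block, the labels are assigned to the units uniformly at random given their counts. These $KL$ assignments are independent of each other and of the data.*

Assumption 1 holds, given the counts, when the labels are drawn independently with unknown block-specific probabilities. Patterns within a block are unrestricted. For $L=1$, it amounts to the exogeneity assumption of Duan and Pelger.

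### 3.2 Product Debiased Estimation Framework

An imputation function $f_{lj}$ fills in block $l$ using $O$ and the entries of that block that are visible under pattern $j\ge1$. It may be any method trained on the other folds. With pretrained imputations we may take $K=1$.

For a function $h$ of the complete data, let $A_{lj}h(z)$ be its value after block $l$ is replaced by $f_{lj}(z)$. Given deterministic weights $\lambda_{lj}$, define

$$
D_{lj}=\lambda_{lj}A_{lj}\quad(j\ge1),\qquad D_{l0}=\frac1{r_{l0}}\Big(I-\sum_{j\ge1}r_{lj}\lambda_{lj}A_{lj}\Big).
$$

Operators that belong to different blocks commute. The *product debiased moment estimator* is

$$
G_N(\theta)=\frac1N\sum_{i=1}^N Tg_\theta(Z_i,J_i),\qquad Th(z,j)=(D_{1j_1}\cdots D_{Lj_L}h)(z). \tag{3}
$$

It depends only on observed entries. For $L=1$ and stratified folds, it is exactly estimator (5) of Duan and Pelger.

Let $\mathbb E_*$ denote expectation over a new unit $Z$ and independent labels $J_l\sim(r_{lj})_j$, with the trained imputations held fixed. Since $\sum_jr_{lj}D_{lj}=I$,

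$$
\mathbb E_*[Th\mid Z]=h(Z). \tag{4}
$$

### 3.3 Aggregated Covariates

Our $\sqrt N$ results concern moment functions of the form

$$
g_\theta(Z)=\phi_\theta(Y,U),\qquad U=\sum_{l=1}^L h_l(X_l)\in\mathbb R^q. \tag{5}
$$

Here $Y$ is a subvector of $O$, the maps $h_l$ are known, and $q$ is fixed. With a fixed number of covariates, every moment function has this form, because $U$ can be the whole covariate vector. In general, each coordinate of $U$ may aggregate any number of items.

Under (5) we set $\lambda_{lj}=1$. Define the imputation errors and odds

$$
a_{lj}=h_l(X_l)-h_l(f_{lj}(Z)),\qquad w_{lj}=r_{lj}/r_{l0}\qquad(j\ge1).
$$

For a positive definite matrix $\Sigma$ and constants $p\in(0,1]$ and $B<\infty$, the analogue of (1) is

$$
\min_l r_{l0}\ge p,\qquad \sum_{l,j}w_{lj}\,a_{lj}a_{lj}^\top\preceq\Sigma,\qquad \sum_l\max_j a_{lj}^\top\Sigma^{-1}a_{lj}\le B. \tag{C}
$$

If all $w_{lj}\ge\kappa$, the third bound follows from the second with $B=q/\kappa$.

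Throughout, $\xi\sim\mathcal N(0,I_q)$ is independent of everything else, and

$$
S_\Sigma\psi(u)=\mathbb E[\psi(u+\Sigma^{1/2}\xi)],\qquad \rho^2=\tfrac52+2B .
$$

The identity $\phi=S_\Sigma\psi$ says that $\psi$ corrects $\phi$ for Gaussian measurement error with covariance $\Sigma$.

On an exponential function of $U$, the operator $T$ returns a product of $L$ observable factors. If $\phi$ is given by a Fourier integral, computing $T\phi$ therefore requires one $q$-dimensional integral and no sum over patterns.

## 4 Theoretical Results

### 4.1 Inferential Theory

We start with general moment functions. Let $\bar T$ be the operator $T$ built from deterministic imputation functions $\bar f_{lj}$, which may be misspecified. For a function $F(Z,J)$, define the orthogonal projection

$$
\Pi F=F-\mathbb E_*F-\sum_{l=1}^L\big(\mathbb E_*[F\mid J_l]-\mathbb E_*F\big).
$$

Let $R=\Pi\bar Tg_{\theta_0}$, and let $\Omega_N$ be the average of $\mathbb E_*[RR^\top]$ over the folds.

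**Assumption 2 (Regularity).** *There is a sequence $v_N\ge1$ with $s_N:=\sqrt{v_N/N}\to0$ such that the following hold.*

1. *(Differentiability). $G$ is differentiable at $\theta_0$ with nonsingular Jacobian $H$.*
2. *(Lipschitz continuity). In each fold, $|Tg_\theta-Tg_{\theta'}|\le\Lambda(Z,J)|\theta-\theta'|$ on a fixed neighborhood of $\theta_0$, with $\mathbb E_*\Lambda=O_p(1)$ and $\mathbb E_*\Lambda^2=O_p(v_N)$.*
3. *(Variance). $\Omega_N/v_N\to\Omega$. In each fold, $\mathbb E_*[|R|^2\mathbf 1\{|R|^2>\varepsilon Nv_N\}]=o(v_N)$ for every $\varepsilon>0$.*
4. *(Stability). Replacing $T$ by $\bar T$ changes $G_N(\theta_0)$ by $o_p(s_N)$.*

**Theorem 1 (Asymptotic normality for any number of patterns).** *Let Assumptions 1 and 2 hold. If $\hat\theta\xrightarrow{p}\theta_0$ and $G_N(\hat\theta)=o_p(s_N)$, then*

$$
\sqrt{N/v_N}\,(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,H^{-1}\Omega H^{-\top}).
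$$

*If $\Theta$ is compact, $\theta_0$ is the only zero of $G$, and Assumption 2.2 holds on $\Theta$, then every minimizer of $|G_N|$ meets both requirements on $\hat\theta$.*

**Remark 1.** Theorem 1 contains Theorem 2 of Duan and Pelger. Take $L=1$, a fixed number of patterns, and $v_N=N/N_0$. Their moment and Lipschitz conditions, with $N_0\to\infty$, give Assumptions 2.1–2.3. Assumption 2.4 is the consequence of their stability condition that their proof uses. With $g^{(j)}$ denoting the moment imputed by $\bar f_{1j}$, we obtain their variance:

$$
\Omega_N/v_N=\operatorname{Cov}\Big(g_{\theta_0}-\sum_j\lambda_jr_jg^{(j)}\Big)+\sum_j\lambda_j^2r_jr_0\operatorname{Cov}(g^{(j)}).
$$

With many blocks, $v_N$ could be as large as $\prod_lr_{l0}^{-1}$. The next two subsections show when we can take $v_N=1$.

### 4.2 Variance of the Correction

**Theorem 2 (Transfer inequality).** *Let $\psi$ be a measurable function from $\mathbb R^q$ to a separable Hilbert space. At every $Z$ that satisfies (C) and makes the right side finite,*

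$$
\mathbb E_*\big[|TS_\Sigma\psi|^2\,\big|\,Z\big]\le\Big(\frac{17\rho}{\sqrt p}\Big)^q\,\mathbb E\big[|\psi(U+\rho\Sigma^{1/2}\xi)|^2\,\big|\,Z\big]. \tag{6}
$$

The bound does not involve $L$ or the $m_l$, and $\psi$ need not be continuous. The smoothing on the left uses the same matrix $\Sigma$ as (C), with no slack. This is what makes the thresholds below exact. The factor $\rho$ matters only for the integrability of $\psi$.

### 4.3 Inference without Fully Observed Units

**Assumption 3 (Correctable moments).** *The moment function has the form (5), and the following hold for fixed $\Sigma$, $p$ and $B$.*

1. *(Identification). The function $\phi$ and the law of $(Y,U)$ do not depend on $N$. The set $\Theta$ is a closed ball, $\theta_0$ is the only zero of $G$, and $H$ and $\operatorname{Cov}(g_{\theta_0})$ are nonsingular.*
2. *(Gaussian correction). We have $\phi_\theta(y,\cdot)=S_\Sigma\psi_\theta(y,\cdot)$ with $\mathbb E\|\psi_\cdot(Y,U+\rho\Sigma^{1/2}\xi)\|_{\mathcal H}^2<\infty$. Here $\mathcal H$ is the $L^2$ Sobolev space of functions of $\theta\in\Theta$ of some integer order greater than $d/2+1$.*
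3. *(Imputation). In each fold, (C) holds almost surely for the errors $\bar a_{lj}$ of $\bar f$. With probability tending to one, the same is true of the trained imputations. For a new unit, $\sum_{l,j}w_{lj}|a_{lj}-\bar a_{lj}|^2\xrightarrow{p}0$.*

Define

$$
\Omega^{\mathrm{EV}}=\operatorname{Cov}\big(\psi_{\theta_0}(Y,U+\Sigma^{1/2}\xi)\big).
$$

This is the variance of the corrected moment in the errors-in-variables model, where one observes $(Y,U+\Sigma^{1/2}\xi)$. Our main result follows.

**Theorem 3 ($\sqrt N$ inference).** *Let Assumptions 1 and 3 hold, and let $\hat\theta$ minimize $|G_N|$ over $\Theta$. With no restriction on $L$, the number of patterns, or $N_0$,*

$$
\sqrt N\,\Omega_N^{-1/2}H(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_d), \tag{7}
$$

*where $\Omega_N\succeq\operatorname{Cov}(g_{\theta_0})$ and $\Omega_N=O(1)$. If also $\max_{l,j}|\bar a_{lj}|\xrightarrow{p}0$, then*

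$$
\Omega_N\preceq\Omega^{\mathrm{EV}}+o(1)I_d. \tag{8}
$$

The estimator uses neither $\Sigma$ nor $\psi$, which enter only the analysis. Better imputations permit a smaller $\Sigma$. This lowers the bound (8) and enlarges the class of correctable moments.

Subject to the stated integrability, Assumption 3.2 covers linear, polynomial and Poisson regression for every $\Sigma$. It covers the probit moment $u\{y-\Phi(\theta^\top u)\}$ when $\theta^\top\Sigma\theta<1$ on $\Theta$. One can also start from any unbiased estimating function $\psi_\theta$ of a Gaussian errors-in-variables model, such as a conditional score, and define $\phi_\theta=S_\Sigma\psi_\theta$.

**Remark 2.** It suffices that the error bounds in (C) fail with probability $o(1/N)$ for each unit. In the analysis, and in the definition of $\Omega_N$, set a unit's errors to zero when the bounds fail. Identity (4) is preserved, and the estimator changes with vanishing probability.

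Confidence intervals do not require an estimate of $\Omega_N$.

**Corollary 1 (Confidence intervals).** *Under Assumptions 1 and 3, let $K\ge2$ and let $\hat\theta_k$ be the estimator computed from fold $k$. For $c\ne0$ and $\alpha\le0.05$, the usual level $1-\alpha$ Student interval based on $c^\top\hat\theta_1,\dots,c^\top\hat\theta_K$ covers $c^\top\theta_0$ with asymptotic probability at least $1-\alpha$.*

### 4.4 Optimality

We return to the design of Section 2, now with items $X_l\in\mathbb R^q$. Let $\mathcal P_L$ contain all laws of $(X,\tilde X)$ with $\kappa\sum_l(X_l-\tilde X_l)(X_l-\tilde X_l)^\top\preceq\Sigma$. For a bounded measurable $\phi:\mathbb R^q\to\mathbb R$, define

$$
\mathcal R_N(\phi)=\sup_L\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_L}\Big(\mathbb E_P\big[(\hat\tau-\mathbb E_P\phi(U))^2\big]\Big)^{1/2},
$$

where $\hat\tau$ ranges over all estimators based on the incomplete data. Let $\mathcal R_N^{\mathrm{EV}}(\phi)$ be the minimax root mean squared error, over all laws of $U$, given $N$ draws of $U+\Sigma^{1/2}\xi$. Finally, let

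$$
\mathcal K_N(\phi)=\inf_{c\in\mathbb R,\ \psi}\Big\{\|\phi-c-S_\Sigma\psi\|_\infty+\frac{\|\psi\|_\Sigma}{\sqrt N}\Big\},\qquad \|\psi\|_\Sigma^2=\sup_u\mathbb E[\psi(u+\Sigma^{1/2}\xi)^2].
$$

**Theorem 4 (Equivalence with measurement error).** *For every bounded measurable $\phi$ and every $N$ with $pN$ an integer,*

$$
\mathcal R_N(\phi)\asymp\mathcal K_N(\phi)\asymp\mathcal R_N^{\mathrm{EV}}(\phi),
$$

*with constants that depend only on $p$ and $q$. Moreover, $\mathcal R_N(\phi)=O(N^{-1/2})$ if and only if $\phi=S_\Sigma\psi$ for some $\psi$ with $\|\psi\|_\Sigma<\infty$.*

The Gaussian correction in Assumption 3 is therefore necessary for a uniform $\sqrt N$ rate, already for the moment $\phi(U)-\theta$. When no exact correction exists, applying $T$ to a near-optimal approximation $c+S_\Sigma\psi$ still gives the minimax rate.

The constant in (8) is also sharp. Let $Q$ be the law of $(Y,U)$. For a bounded centered function $s(y,u)$, put $dQ_N=(1+s/\sqrt N)\,dQ$. An estimator $\tilde\theta$ is *regular* if $\sqrt N(\tilde\theta-\theta(Q_N))$ has a limit law under $Q_N$ that does not depend on $s$.

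**Theorem 5 (Efficiency).** *In the design above, suppose $L/\log N\to\infty$. Let Assumptions 3.1 and 3.2 hold with $B=q/\kappa$, and let $U$ be bounded with a density given $Y$. There is a random rule for splitting $U$ into items, not depending on $Q$, that satisfies (C) and $\max_l|a_{l1}|\xrightarrow{p}0$, and under which:*

1. *the limit law of every regular estimator has covariance at least $H^{-1}\Omega^{\mathrm{EV}}H^{-\top}$;*
2. *the estimator $\hat\theta$, with $K=1$, is regular and has this asymptotic covariance.*

## 5 Dependent and Endogenous Missingness

Independence across blocks can be dropped when the observation probabilities are known. Let the units, including their patterns, be i.i.d., and let each block be either observed ($W_l=1$) or missing. The *history* before block $l$ consists of $O$, the indicators $W_1,\dots,W_{l-1}$, and the observed blocks among the first $l-1$. Suppose that

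$$
p_l=\mathbb P(W_l=1\mid Z,W_1,\dots,W_{l-1})\ge p
$$

is a known function of the history. This allows arbitrary dependence among the indicators, subject to the lower bound. It also lets missingness depend on the outcome and on covariates that are themselves sometimes missing.

The imputation $\tilde X_l$ may be any fixed function of the history, so it can draw on other incomplete blocks. Define $\mu_l$ by (2) with $p_l$ in place of $p$, and set

$$
Th=\int h(O,x)\,\mu_1(dx_1)\cdots\mu_L(dx_L),\qquad a_l=h_l(X_l)-h_l(\tilde X_l),\qquad \kappa_l=\frac{1-p_l}{p_l}.
$$

**Theorem 6 (Sequential missingness).** *Suppose that, almost surely, $\sum_l\kappa_la_la_l^\top\preceq(1-\varepsilon)\Sigma$ for a fixed $\varepsilon\in(0,1)$ and $\sum_la_l^\top\Sigma^{-1}a_l\le B$. Then (4) holds, and (6) holds with constant $(5\rho/\sqrt\varepsilon)^q$. Under Assumptions 3.1 and 3.2, any minimizer of $|G_N|$ satisfies (7) with $\Omega_N=\operatorname{Cov}(Tg_{\theta_0})=O(1)$.*

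## 6 Conclusion

Debiased imputation does not need fully observed units. For moment functions of aggregated covariates, blockwise corrections reduce the cost of missing items to that of Gaussian measurement error, with a covariance determined by the quality of the imputations. In the worst case, no method has a smaller cost.

Two limitations remain. The $\sqrt N$ theory requires either independent patterns across blocks or known sequential probabilities, and we do not treat unknown dependence across many blocks. In addition, the lower bounds concern least favorable distributions with many items, so particular covariate distributions may allow more precise estimation.

## References

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023): "Prediction-powered inference," *Science*, 382, 669–674.

Ball, K. (1989): "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 251–260.

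Berrett, T. B. (2024): "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv:2409.05729.

Chen, X., T. McCormick, B. Mukherjee, and Z. Wu (2025): "A unified framework for inference with general missingness patterns and machine learning imputation," arXiv:2508.15162.

Donoho, D. L., and R. C. Liu (1991): "Geometrizing rates of convergence, III," *Annals of Statistics*, 19, 668–701.

Duan, J., and M. Pelger (2026): "Imputation-powered inference for missing covariates," working paper, March 2026.

Genans, F., and E. Scornet (2026): "Increasing missingness to reduce bias: Richardson-SGD with missing data," arXiv:2605.19641.

Goel, S., D. M. Kane, and A. R. Klivans (2019): "Learning Ising models with independent failures," *Conference on Learning Theory*.

Hakimi, F. (2025): "Robust estimation with Latin hypercube sampling: a central limit theorem for Z-estimators," arXiv:2502.06321.

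Hall, P., and C. C. Heyde (1980): *Martingale Limit Theory and Its Application*. Academic Press.

Ibragimov, R., and U. K. Müller (2010): "t-statistic based correlation and heterogeneity robust inference," *Journal of Business & Economic Statistics*, 28, 453–468.

Juditsky, A., and A. Nemirovski (2009): "Nonparametric estimation by convex programming," *Annals of Statistics*, 37, 2278–2300.

Nakamura, T. (1990): "Corrected score function for errors-in-variables models: Methodology and application to generalized linear models," *Biometrika*, 77, 127–137.

Owen, A. B. (1992): "A central limit theorem for Latin hypercube sampling," *Journal of the Royal Statistical Society B*, 54, 541–551.

——— (1997): "Monte Carlo variance of scrambled net quadrature," *SIAM Journal on Numerical Analysis*, 34, 1884–1910.

Pensky, M. (2014): "Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity," arXiv:1411.1660.

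Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017): "Sample complexity of population recovery," *Conference on Learning Theory*.

Polyanskiy, Y., and Y. Wu (2019): "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Ray Choudhury, J., K. A. Verchand, R. J. Samworth, and A. Pananjady (2026): "Assumption-lean logistic regression with missing covariates," arXiv:2610.07292.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 89, 846–866.

Stefanski, L. A. (1989): "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics, Theory and Methods*, 18, 4335–4358.

Stefanski, L. A., and R. J. Carroll (1987): "Conditional scores and optimal scores for generalized linear measurement-error models," *Biometrika*, 74, 703–716.

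Stein, M. (1987): "Large sample properties of simulations using Latin hypercube sampling," *Technometrics*, 29, 143–151.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press.

Xu, Q., L. Testa, J. Lei, and K. Roeder (2026): "Towards efficient inference under nonmonotone missingness with general imputation," arXiv:2509.24158.

Zhao, S., and E. Candès (2025): "Imputation-powered inference," arXiv:2509.13778.

## Appendix

Except in the proof of Proposition 1, we replace $U$ by $\Sigma^{-1/2}U$, so that $\Sigma=I$, and write $S=S_I$.

### A.1 Auxiliary Results

**Lemma A.1.** *Let Assumption 1 hold. Let $F(z,j)$ be a nonrandom scalar function, possibly depending on $n$, with $\mathbb E_*F^2<\infty$. Write $F_i=F(Z_i,J_i)$ for the $n$ units of one fold.*

*(a) $\operatorname{Var}(n^{-1}\sum_iF_i)\le\mathbb E_*F^2/(n-1)$.*

*(b) Let $R=\Pi F$. If $\mathbb E_*R^2\to\varsigma^2$ and $\mathbb E_*[R^2\mathbf 1\{R^2>\varepsilon n\}]\to0$ for all $\varepsilon>0$, then $n^{-1/2}\sum_i(F_i-\mathbb E_*F)\xrightarrow{d}\mathcal N(0,\varsigma^2)$.*

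*Proof.* For each block, choose an orthonormal basis of $L^2(r_l)$ that contains the constant. Products of these functions form an orthonormal basis for functions of $J$. The degree of a product is its number of nonconstant factors. For two products $e,e'$ and units $i\ne i'$, sampling without replacement gives

$$
\mathbb E[e(J_i)e'(J_{i'})]=\mathbf 1\{e=e'\}\,\big(-1/(n-1)\big)^{\deg e}.
$$

(a) Fold averages of distinct products are uncorrelated, and each has variance at most $1/(n-1)$. The residuals $F-\mathbb E_*[F\mid J]$ are independent and centered given all labels. Expanding $\mathbb E_*[F\mid J]$ in the basis proves (a).

(b) The label counts are exact, so $\sum_i(F_i-\mathbb E_*F)=\sum_iR_i$. Let $\mathcal F_i$ be generated by the first $i$ units, and put $s=n-i+1$. Given $\mathcal F_{i-1}$, the labels $J_{il}$ are independent across blocks. Each follows the empirical law $\nu_l$ of the $s$ remaining labels.

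The $\nu_l$ are independent. For nonconstant basis functions $e,e'$ of block $l$, we have $\mathbb E[\nu_le]=0$ and

$$
\mathbb E[(\nu_le)(\nu_le')]=\mathbf 1\{e=e'\}\frac{n-s}{s(n-1)},\qquad \frac{n-s}{s(n-1)}\le\frac1s .
$$

Expanding in the product basis gives, for any square-integrable $V(Z,J)$,

$$
\|\mathbb E[V_i\mid\mathcal F_{i-1}]-\mathbb E_*V\|_2\le s^{-1/2}\|V\|_2. \tag{A.1}
$$

The function $\mathbb E_*[R\mid J]$ has no terms of degree below two. Hence $b_i=\mathbb E[R_i\mid\mathcal F_{i-1}]$ satisfies the stronger bound $\|b_i\|_2\le\|R\|_2/s$. It follows that $n^{-1/2}\sum_ib_i$ and $n^{-1}\sum_ib_i^2$ tend to zero in $L^1$.

Apply (A.1) to $V=R^2\mathbf 1\{R^2\le\varepsilon n\}$, for which $\|V\|_2\le\sqrt{\varepsilon n}\|R\|_2$. This gives

$$
\mathbb E\Big|\frac1n\sum_i\mathbb E[R_i^2\mid\mathcal F_{i-1}]-\mathbb E_*R^2\Big|\le2\sqrt\varepsilon\,\|R\|_2+o(1).
$$

Since $\varepsilon$ is arbitrary, the summed conditional variances of the martingale differences $(R_i-b_i)/\sqrt n$ converge in probability to $\varsigma^2$. Lindeberg's condition follows from

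$$
(R_i-b_i)^2\mathbf 1\{(R_i-b_i)^2>4\varepsilon n\}\le4R_i^2\mathbf 1\{R_i^2>\varepsilon n\}+4b_i^2.
$$

These two properties imply asymptotic normality by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). □

**Lemma A.2.** *Consider the design of Section 4.4, and let $\varepsilon\in(0,1/2)$. There is a random rule that splits any $u$ with $\kappa|u|^2\le\varepsilon L/2$ into items with $\sum_lX_l=u$ and $\kappa\sum_lX_lX_l^\top\preceq I$, and that has the following property. Apply it independently to $u_1,\dots,u_N$, and set $\tilde X=0$. Up to total variation $CNe^{-c\varepsilon^2L}$, the incomplete data can be generated from $V_i=u_i+(1-\varepsilon)\xi_i$ by a randomization that does not depend on the $u_i$. The constants $c,C>0$ depend only on $p$ and $q$.*

*Proof.* Take i.i.d. standard normal vectors $e_1,\dots,e_L$ with average $\bar e$, and set

$$
X_l=\frac uL+\sqrt{\frac{1-\varepsilon}{\kappa L}}\,(e_l-\bar e).
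$$

Then $\sum_lX_l=u$, and

$$
\kappa\sum_lX_lX_l^\top\preceq\frac\varepsilon2I+\frac{1-\varepsilon}L\sum_le_le_l^\top .
$$

By Bernstein's inequality applied to each entry, the right side is at most $I$ except with probability $Ce^{-c\varepsilon^2L}$. On that event, use $X_l=u/L$ instead. At the stated cost in total variation, we may ignore this replacement.

Generate the observation indicators and condition on them. Suppose a unit has $k\ge1$ observed items. Their average, multiplied by $L$, has law

$$
\mathcal N\Big(u,\ \frac{(1-\varepsilon)(L-k)}{\kappa k}\,I\Big).
$$

Their deviations from the average are independent of it and have a law free of $u$. The displayed covariance is at least $(1-\varepsilon)^2I$ when $k\le pL\{1+\varepsilon(1-p)\}$. In that case we generate the rescaled average by adding independent noise to $V_i$, and we draw the deviations separately.

Finally, $k$ is binomial with parameters $L$ and $p$. By Hoeffding's inequality, it falls outside the required range with probability at most $Ce^{-c\varepsilon^2L}$. A union bound over the units completes the proof. □

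We also use Le Cam's two-point bound. If two data distributions are within total variation $1/2$ and their targets differ by $\Delta$, then every estimator has root mean squared error at least $|\Delta|/\sqrt8$ under one of them. By Pinsker's inequality, a $\chi^2$ divergence of at most $1/(4N)$ per observation gives total variation at most $1/\sqrt8<1/2$ for $N$ i.i.d. observations.

### A.2 Proofs

#### A.2.1 Proof of Proposition 1

We use Theorem 4, whose proof does not depend on this proposition.

If $\sigma\le1$, then $\Phi=S_{\sigma^2}\psi$ with $\psi(v)=\Phi(v/\sqrt{1-\sigma^2})$, read as $\mathbf 1\{v>0\}$ when $\sigma=1$. Theorem 4 gives the upper bound. The lower bound of order $N^{-1/2}$ holds even when $\tilde X=X$.

Let $\sigma>1$. We use the representation

$$
\Phi(u)=\frac12+\frac1\pi\int_0^\infty e^{-s^2/2}\,\frac{\sin su}s\,ds .
$$

For the upper bound, take

$$
\psi(v)=\frac1\pi\int_0^be^{(\sigma^2-1)s^2/2}\,\frac{\sin sv}s\,ds,\qquad b^2=\frac{\log N}{\sigma^2}.
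$$

The sine integral is bounded, so the second mean value theorem gives $\|\psi\|_\infty\le Ce^{(\sigma^2-1)b^2/2}$ and $\|\Phi-\frac12-S_{\sigma^2}\psi\|_\infty\le Ce^{-b^2/2}$. Hence $\mathcal K_N(\Phi)\le CN^{-1/(2\sigma^2)}$.

For the lower bound, fix $v$ large and $\varepsilon$ small, so that $v'=\{1/v+1/((1-\varepsilon)^2\sigma^2)\}^{-1}>1$. Let $U_0\sim\mathcal N(0,v)$ and $\omega^2=\log(100N)/v'$. Let $Q_\pm$ have density $1\pm\sin\omega u$ with respect to the law of $U_0$. For large $N$, their targets differ by

$$
\frac1\pi\int_0^\infty\big(e^{-v(s-\omega)^2/2}-e^{-v(s+\omega)^2/2}\big)e^{-s^2/2}\,\frac{ds}s\ \ge\ \frac{c_v}{\omega}e^{-\omega^2/2},
$$

as we see by restricting the nonnegative integrand to $[\omega-1,\omega]$.

Let $V=U_0+(1-\varepsilon)\sigma\xi$. After this noise is added, the two laws have densities $1\pm\mathbb E[\sin\omega U_0\mid V]$ relative to the law of $V$. Given $V$, the variable $U_0$ is normal with variance $v'$. Thus $|\mathbb E[\sin\omega U_0\mid V]|\le e^{-v'\omega^2/2}=(100N)^{-1/2}$, and the $\chi^2$ divergence is below $1/(4N)$.

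Conditioning $Q_\pm$ on $|u|\le2\sqrt{v\log N}$ changes the targets by $O(N^{-2})$ and the sample laws by $O(N^{-1})$. Since $L/\log N\to\infty$, Lemma A.2 now applies with vanishing error. The two-point bound gives a risk of at least $cN^{-1/(2v')}/\sqrt{\log N}$. We can choose $v'$ arbitrarily close to $\sigma^2$. □

#### A.2.2 Proof of Theorem 1

Let $\Theta'$ be a bounded set containing $\theta_0$ on which Assumption 2.2 holds. Put $\Delta_N(\theta)=G_N(\theta)-G(\theta)-G_N(\theta_0)$. We first show that

$$
\sup_{\theta\in\Theta'}\frac{|\Delta_N(\theta)|}{s_N+|\theta-\theta_0|}=o_p(1). \tag{A.2}
$$

It suffices to treat one fold. Condition on its training data, and restrict to the event that $\mathbb E_*\Lambda\le M$ and $\mathbb E_*\Lambda^2\le Mv_N$. This event has probability close to one for large $M$.

Fix $\varepsilon\in(0,1)$, and consider the $O(\log(1/s_N))$ radii $b_t=2^ts_N$, $t\ge0$, needed to cover $\Theta'$. For each $t$, take an $\varepsilon b_t$-net of $\Theta'\cap\{|\theta-\theta_0|\le b_t\}$ with at most $(3/\varepsilon)^d$ points. By (4) and Lemma A.1(a), each net point satisfies $\mathbb E|\Delta_N|^2\le Cs_N^2b_t^2$. Hence $|\Delta_N|\le\varepsilon b_t$ on all the nets, except with probability $O(s_N^2\log(1/s_N))=o(1)$.

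The function $\Delta_N$ is Lipschitz with constant $\bar\Lambda+M$, where the fold average $\bar\Lambda$ has mean at most $M$. For each $\theta$, use the smallest $b_t\ge|\theta-\theta_0|$. This bounds the ratio in (A.2) by $2\varepsilon(1+\bar\Lambda+M)$ and proves (A.2).

Under $\bar T$, the folds are independent. Pass to a subsequence along which $\mathbb E_*[RR^\top]/v_N$ converges in each fold. Lemma A.1(b), the Cramér–Wold device and Assumption 2.4 give $G_N(\theta_0)/s_N\xrightarrow{d}\mathcal N(0,\Omega)$. The limit is the same for every such subsequence, so the full sequence converges.

By (A.2), every consistent sequence $\tilde\theta$ satisfies

$$
G_N(\tilde\theta)=G_N(\theta_0)+H(\tilde\theta-\theta_0)+o_p(s_N+|\tilde\theta-\theta_0|). \tag{A.3}
$$

Taking $\tilde\theta=\hat\theta$ gives first $\hat\theta-\theta_0=O_p(s_N)$, and then

$$
\hat\theta-\theta_0=-H^{-1}G_N(\theta_0)+o_p(s_N). \tag{A.4}
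$$

This proves asymptotic normality.

For the last claim, take $\tilde\theta=\theta_0-H^{-1}G_N(\theta_0)$ in (A.3). This shows that $\min_\Theta|G_N|=o_p(s_N)$. By (A.2), $G_N$ converges to $G$ uniformly on $\Theta$. Since $G$ is continuous with a unique zero on a compact set, minimizers are consistent. □

#### A.2.3 Proof of Theorem 2

Fix $Z$ and translate so that $U=0$. In this proof, $\mathbb E_*$ integrates over the labels only. By summing over an orthonormal basis, we may take $\psi$ to be real.

Since $\rho>1$, finiteness of the right side of (6) makes $S|\psi|$ finite everywhere. Also, $TS\psi$ is a finite linear combination of values of $S\psi$. By truncation, we may therefore assume that $\psi\in L^2(\mathbb R^q)$ has compact support.

*Step 1: Exponentials.* For $\zeta\in\mathbb C^q$, put $z_{lj}(\zeta)=1-e^{-i\zeta\cdot a_{lj}}$. Applying $T$ to $u\mapsto e^{i\zeta\cdot u}$ gives $M(\zeta)=\prod_l(1+\eta_l(\zeta))$, where

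$$
\eta_l=-z_{lj}\ \text{ if }J_l=j\ge1,\qquad \eta_l=\sum_jw_{lj}z_{lj}\ \text{ if }J_l=0 .
$$

The $\eta_l$ are independent and centered. Their covariances are $\mathbb E_*[\eta_l(\zeta)\overline{\eta_l(\zeta')}]=\mathcal Q_l(z_l(\zeta),\overline{z_l(\zeta')})$, where

$$
\mathcal Q_l(\alpha,\beta)=\sum_{j\ge1}r_{lj}\alpha_j\beta_j+\frac1{r_{l0}}\Big(\sum_{j\ge1}r_{lj}\alpha_j\Big)\Big(\sum_{j\ge1}r_{lj}\beta_j\Big).
$$

This form has nonnegative coefficients. For real $\alpha$, the bound $r_{l0}\ge p$ and the Cauchy–Schwarz inequality give

$$
p\sum_jw_{lj}\alpha_j^2\le\mathcal Q_l(\alpha,\alpha)\le\sum_jw_{lj}\alpha_j^2. \tag{A.5}
$$

We also need

$$
1+se^\delta\le e^{s+\delta^2/2}\qquad(s,\delta\ge0). \tag{A.6}
$$

Indeed, the maximum of $(1+se^\delta)e^{-s}$ over $s$ is $\exp(\delta-1+e^{-\delta})\le e^{\delta^2/2}$.

Let $\zeta=\omega+i\tau$ and $\zeta'=\omega'+i\tau$. Suppressing the indices $l,j$, write

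$$
x=\omega\cdot a,\quad x'=\omega'\cdot a,\quad t=\tau\cdot a,\quad \alpha=\sqrt{x^2+t^2},\quad\alpha'=\sqrt{x'^2+t^2}.
$$

Then $|z(\zeta)|\le\alpha e^{|t|}$ and $|z(\zeta')|\le\alpha'e^{|t|}$. Apply (A.6) in each block with $\delta_l=2\max_j|t_{lj}|$. Since $\sum_l\delta_l^2/2\le2B|\tau|^2$,

$$
\big|\mathbb E_*[M(\zeta)\overline{M(\zeta')}]\big|\le\exp\Big\{2B|\tau|^2+\sum_l\mathcal Q_l(\alpha_l,\alpha_l')\Big\}.
$$

Both $\alpha-|x|$ and $\alpha'-|x'|$ lie in $[0,|t|]$, so $(\alpha-\alpha')^2\ge\frac12(|x|-|x'|)^2-t^2$. Polarization and (A.5) now give

$$
\begin{aligned}
\mathcal Q_l(\alpha_l,\alpha_l')&\le\sum_jw_{lj}\Big\{\frac{\alpha^2+\alpha'^2}2-\frac p2(\alpha-\alpha')^2\Big\}\\
&\le\sum_jw_{lj}\Big\{\frac{x^2+x'^2}2+\frac32t^2-\frac p4(|x|-|x'|)^2\Big\}.
\end{aligned}
$$

The last expression in braces is nonnegative and homogeneous of degree two in $a_{lj}$. By (C), we can enlarge the family $\{\sqrt{w_{lj}}\,a_{lj}\}$ to a finite family $\mathcal B$ with $\sum_{b\in\mathcal B}bb^\top=I$. Adding the corresponding terms only increases the bound. Therefore

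$$
\big|\mathbb E_*[M(\zeta)\overline{M(\zeta')}]\big|\le\exp\Big\{\frac{|\omega|^2+|\omega'|^2}2+(\rho^2-1)|\tau|^2\Big\}\,k(\omega,\omega'), \tag{A.7}
$$

where

$$
k(\omega,\omega')=\exp\Big\{-\frac p4\sum_{b\in\mathcal B}\big(|b\cdot\omega|-|b\cdot\omega'|\big)^2\Big\}.
$$

*Step 2: Integration over frequencies.* We use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that if unit vectors $u_b$ and weights $c_b>0$ satisfy $\sum_bc_bu_bu_b^\top=I$, then for nonnegative integrable functions $f_b$,

$$
\int_{\mathbb R^q}\prod_bf_b(u_b\cdot x)^{c_b}\,dx\le\prod_b\Big(\int_{\mathbb R}f_b\Big)^{c_b}.
$$

Discard zero vectors, and take $u_b=b/|b|$, $c_b=|b|^2$ and $f_b(s)=\exp\{-\frac p4(|u_b\cdot\omega|-|s|)^2\}$. Then $\int f_b\le4\sqrt{\pi/p}$ and $\sum_bc_b=q$. Hence, for every $\omega$,

$$
\int k(\omega,\omega')\,d\omega'\le\big(4\sqrt{\pi/p}\big)^q. \tag{A.8}
$$

Let $\hat\psi(\zeta)=\int\psi(v)e^{-i\zeta\cdot v}dv$. Fourier inversion of $e^{\tau\cdot u}S\psi(u)$, followed by an application of $T$, gives

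$$
TS\psi=(2\pi)^{-q}\int\hat\psi(\zeta)\,e^{-\zeta\cdot\zeta/2}M(\zeta)\,d\omega,\qquad\zeta=\omega+i\tau. \tag{A.9}
$$

Here $|e^{-\zeta\cdot\zeta/2}|=e^{(|\tau|^2-|\omega|^2)/2}$. By (A.7),

$$
\mathbb E_*|TS\psi|^2\le(2\pi)^{-2q}e^{\rho^2|\tau|^2}\iint|\hat\psi(\zeta)||\hat\psi(\zeta')|\,k(\omega,\omega')\,d\omega\,d\omega'.
$$

Bound the product $|\hat\psi(\zeta)||\hat\psi(\zeta')|$ by half the sum of squares. The symmetry of $k$, (A.8) and Plancherel's identity then give, for every $\tau$,

$$
\mathbb E_*|TS\psi|^2\le C_0\,e^{\rho^2|\tau|^2}\int\psi(v)^2e^{2\tau\cdot v}dv,\qquad C_0=\Big(\frac2{\sqrt{\pi p}}\Big)^q. \tag{A.10}
$$

*Step 3: Localization.* Write $\psi=\int_{\mathbb R^q}\psi_s\,ds$, where $\psi_s(v)=\psi(v)(\pi\rho^2)^{-q/2}e^{-|v-s|^2/\rho^2}$. Apply (A.10) to $\psi_s$ with $\tau=-s/\rho^2$. The resulting exponent is

$$
\frac{|s|^2-2s\cdot v-2|v-s|^2}{\rho^2}=-\frac{|v-s|^2+|v|^2}{\rho^2}\le-\frac{|s|^2}{3\rho^2}-\frac{|v|^2}{2\rho^2}.
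$$

Take square roots and integrate over $s$ by Minkowski's inequality. Since $(\pi\rho^2)^{-q/2}\int e^{-|s|^2/(6\rho^2)}ds=6^{q/2}$,

$$
\mathbb E_*|TS\psi|^2\le6^qC_0\int\psi(v)^2e^{-|v|^2/(2\rho^2)}dv=\big(6\sqrt{2\pi}\,\rho\big)^qC_0\,\mathbb E[\psi(\rho\xi)^2].
$$

The constant equals $(12\sqrt2\,\rho/\sqrt p)^q$, and $12\sqrt2<17$. □

#### A.2.4 Proof of Theorem 3

We verify Assumption 2 with $v_N=1$, working on the event that the trained imputations satisfy (C).

*Lipschitz continuity.* By Sobolev embedding, $\mathcal H$ embeds continuously in $C^1(\Theta)$. In particular, $G$ is continuously differentiable, and we may take $\Lambda=C\|Tg_\cdot\|_{\mathcal H}$ on all of $\Theta$. Theorem 2, applied to the $\mathcal H$-valued function $\psi_\cdot(Y,\cdot)$, bounds $\mathbb E_*\Lambda^2$ by a constant.

*Variance bounds.* Theorem 2 and the fact that $\Pi$ is a projection give $\Omega_N=O(1)$. By (4), $\mathbb E_*[R\mid Z]=g_{\theta_0}(Z)$, so $\Omega_N\succeq\operatorname{Cov}(g_{\theta_0})$.

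*Approximation.* Trigonometric polynomials are dense in $L^2$ of any finite Borel measure on a Euclidean space, by uniqueness of Fourier transforms. Given $\delta>0$, choose a real trigonometric polynomial $\psi^\circ(y,v)$ with

$$
\mathbb E|(\psi_{\theta_0}-\psi^\circ)(Y,U+\rho\xi)|^2\le\delta .
$$

This choice does not depend on $N$. By Theorem 2, for both $T$ and $\bar T$,

$$
\mathbb E_*|Tg_{\theta_0}-TS\psi^\circ|^2\le C\delta. \tag{A.11}
$$

The function $TS\psi^\circ$ is a finite sum of terms $M(\omega)$, with real $\omega$, multiplied by bounded functions of $(Y,U)$. For real $\omega$, the definition of $\eta_l$ and (A.5) give

$$
|\eta_l|\le2/p,\qquad\sum_l\mathbb E_*[|\eta_l|^2\mid Z]\le|\omega|^2. \tag{A.12}
$$

*Lindeberg condition.* For $|\eta|\le2/p$, we have $|1+\eta|^4\le1+4\operatorname{Re}\eta+C_p|\eta|^2$. Thus $\mathbb E_*|M(\omega)|^4\le e^{C_p|\omega|^2}$, and $F^\circ=\bar TS\psi^\circ$ has bounded fourth moments.

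The variables $\mathbb E_*[F^\circ\mid J_l]-\mathbb E_*F^\circ$ are independent and centered, with total variance at most $\mathbb E_*|F^\circ|^2$. They are uniformly bounded, because $\mathbb E_*[M(\omega)\mid Z,J_l]=1+\eta_l$. Their sum, and hence $\Pi F^\circ$, therefore has bounded fourth moments.

By (A.11), $\mathbb E_*|R-\Pi F^\circ|^2\le C\delta$. As $\delta$ is arbitrary, $|R|^2$ is uniformly integrable. This gives the Lindeberg condition in Assumption 2.3.

*Stability.* Condition on $Z$. Let $M_l$ and $M_l'$ be the products of the first $l$ factors of $M(\omega)$ under $T$ and $\bar T$, with factors $1+\eta_l$ and $1+\eta_l'$. The martingale $d_l=M_l-M_l'$ has increments $d_{l-1}\eta_l+M_{l-1}'(\eta_l-\eta_l')$. Hence

$$
\mathbb E_*|d_l|^2\le(1+2\mathbb E_*|\eta_l|^2)\,\mathbb E_*|d_{l-1}|^2+2e^{|\omega|^2}\,\mathbb E_*|\eta_l-\eta_l'|^2 .
$$

Iterating, and using (A.5) and (A.12), we obtain

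$$
\mathbb E_*[|d_L|^2\mid Z]\le2e^{3|\omega|^2}|\omega|^2\sum_{l,j}w_{lj}|a_{lj}-\bar a_{lj}|^2 .
$$

The last sum is at most $4q$ and tends to zero in probability. Together with (A.11), this gives $\mathbb E_*|(T-\bar T)g_{\theta_0}|^2=o_p(1)$. The difference is centered by (4). Lemma A.1(a), applied conditionally on the training data, gives Assumption 2.4 in each fold.

Theorem 1 now applies along every subsequence on which $\Omega_N$ converges. The two-sided bounds on $\Omega_N$ then give (7).

*Proof of (8).* Fix $c\in\mathbb R^d$, and let $\beta=\max_{l,j}|\bar a_{lj}|$. Define the random matrix $\Gamma$ by

$$
\omega^\top\Gamma\omega'=\sum_l\mathcal Q_l(\omega\cdot\bar a_l,\ \omega'\cdot\bar a_l).
$$

By (A.5) and (C), $0\preceq\Gamma\preceq I$.

For fixed real $\omega$, we have $z_{lj}(\omega)=i\omega\cdot\bar a_{lj}+O(|\bar a_{lj}|^2)$. The covariances $\mathcal Q_l(z_l(\omega),\overline{z_l(\omega')})$ therefore sum to $\omega^\top\Gamma\omega'+O(\beta)$. Their absolute values have bounded sum and maximum $O(\beta^2)$. It follows that

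$$
\mathbb E_*[M(\omega)\overline{M(\omega')}\mid Z]=e^{\omega^\top\Gamma\omega'}+O(\beta).
$$

Expanding the trigonometric polynomial, and then using Jensen's inequality, gives

$$
\begin{aligned}
\mathbb E_*[(c^\top F^\circ)^2\mid Z]&=\mathbb E\big[(c^\top S_{I-\Gamma}\psi^\circ(Y,U+\Gamma^{1/2}\xi))^2\mid Z\big]+O(\beta)\\
&\le\mathbb E\big[(c^\top\psi^\circ(Y,U+\xi))^2\mid Z\big]+O(\beta).
\end{aligned}
$$

Since $\beta\le\sqrt B$, the remainder has vanishing expectation. The law of $(Y,U+\xi)$ is at most $\rho^q$ times that of $(Y,U+\rho\xi)$. Letting $\delta\to0$ and using (A.11), we obtain $\limsup c^\top\Omega_Nc\le c^\top\Omega^{\mathrm{EV}}c$. As $\Omega_N$ is bounded, this proves (8). □

#### A.2.5 Proof of Corollary 1

The preceding proof gives (A.4) in each fold, with $\bar T$ in place of $T$. Along subsequences, the variables $\sqrt n\,c^\top(\hat\theta_k-\theta_0)$ therefore converge jointly to independent centered normals with positive variances. For such variables, the two-sided Student test at level $\alpha\le0.05$ has size at most $\alpha$, even if the variances differ (Ibragimov and Müller, 2010, Theorem 1, due to Bakirov and Székely). The continuous mapping theorem completes the proof. □

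#### A.2.6 Proof of Theorem 4

*Upper bounds.* Fix $c$ and $\psi$. With missing data, use $c+N^{-1}\sum_iTS\psi(Z_i,J_i)$. By (4), its bias is at most $\|\phi-c-S\psi\|_\infty$. The law $\mathcal N(u,\rho^2I)$ is a mixture of translates of $\mathcal N(0,I)$, so $\mathbb E[\psi(u+\rho\xi)^2]\le\|\psi\|_I^2$. Theorem 2 with $B=q/\kappa$ and Lemma A.1(a) bound the variance by $C\|\psi\|_I^2/N$.

With measurement error, use $c+N^{-1}\sum_i\psi(U_i+\xi_i)$. Both risks are thus at most $C\mathcal K_N(\phi)$.

*Duality.* Let $\gamma$ be the standard normal density. For $k\in\mathbb Z^q$, let $\|\cdot\|_k$ be the $L^2$ norm on the cube $k+[-\frac12,\frac12)^q$. Put $\gamma_0=(2\pi)^{-q/2}e^{-q/8}$ and $t^2=\gamma_0/(8N)$.

Consider pairs $(\mu,h)$ consisting of a discrete signed measure and a function, with norm

$$
\max\Big\{|\mu|(\mathbb R^q),\ t^{-1}\sum_k\|h\|_k\Big\}.
$$

The dual space consists of pairs of functions $(b,\psi)$, with norm $\|b\|_\infty+t\sup_k\|\psi\|_k$.

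Take the subspace of pairs $(\mu,\mu*\gamma)$, where $\mu$ has finite support and total mass zero. Let $\Delta$ be the norm of the functional $\int\phi\,d\mu$ on this subspace. By the Hahn–Banach theorem, there is a dual pair of norm $\Delta$ such that, on the subspace,

$$
\int\phi\,d\mu=\int b\,d\mu+\int\psi\,(\mu*\gamma).
$$

Taking $\mu=\delta_u-\delta_0$ shows that $\phi-b-S\psi$ is constant. Summing the Gaussian density over the cubes gives $\|\psi\|_I\le C_q\sup_k\|\psi\|_k$. Hence $\mathcal K_N(\phi)\le C_q\Delta$.

*Lower bounds.* Choose $(\mu,h)$ in the unit ball of the subspace with $\int\phi\,d\mu\ge\Delta/2$. The positive and negative parts $\mu_\pm$ have equal mass, which is at most $1/2$. Define

$$
Q_\pm=\mu_\pm+\sum_k\frac{\|h\|_k}{2t}\,\delta_k+m\,\delta_0 ,
$$

where $m\ge0$ makes both probability measures. Their targets differ by at least $\Delta/2$. On cube $k$, we have $Q_-*\gamma\ge\gamma_0\|h\|_k/(2t)$. Therefore

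$$
\chi^2(Q_+*\gamma,\ Q_-*\gamma)=\int\frac{h^2}{Q_-*\gamma}\le\frac{2t}{\gamma_0}\sum_k\|h\|_k\le\frac1{4N}.
$$

The two-point bound gives $\mathcal R_N^{\mathrm{EV}}(\phi)\ge\Delta/\sqrt{32}$.

For missing data, move the common mass at distant lattice points to the origin, so that $Q_\pm$ have finite support. This leaves $Q_+-Q_-$ unchanged and alters the sample laws arbitrarily little. Apply Lemma A.2 with $\varepsilon$ small and then $L$ large. Since $N$ is fixed, the two laws of the incomplete data are then within total variation $1/2$. Hence $\mathcal R_N(\phi)\ge\Delta/\sqrt{32}$.

*The parametric rate.* If $\phi=S\psi$ with $\|\psi\|_I<\infty$, then $\mathcal K_N(\phi)=O(N^{-1/2})$.

Conversely, suppose $\mathcal K_N(\phi)=O(N^{-1/2})$. Then $c_N+S\psi_N\to\phi$ uniformly for some sequence with $\sup_N\|\psi_N\|_I<\infty$. The constants $c_N$ are bounded and can be absorbed into $\psi_N$. The sequence $\psi_N$ is bounded in $L^2(\mathcal N(0,2I))$, so a subsequence converges weakly to some $\psi$. For each $u$, the law $\mathcal N(u,I)$ has a bounded density with respect to $\mathcal N(0,2I)$. Hence $S\psi(u)=\phi(u)$, and weak lower semicontinuity gives $\|\psi\|_I<\infty$. □

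#### A.2.7 Proof of Theorem 5

Use the rule of Lemma A.2 with $\varepsilon_N\to0$ and $\varepsilon_N^2L/\log N\to\infty$. For large $N$ it is defined on the support of $U$ and satisfies (C). Moreover, $\max_l|X_l|=O_p(\sqrt{\log L/L})$.

Fix $\varepsilon\in(0,1)$, and let $V=U+(1-\varepsilon)\xi$. Once $\varepsilon_N\le\varepsilon$, we can add noise to $V$ and apply Lemma A.2. A regular estimator based on the incomplete data thus yields a randomized regular estimator based on $(Y_i,V_i)_{i\le N}$ with the same limit law. We derive the efficiency bound in this second model.

The path $(1+ts)\,dQ$ has observed score $\mathbb E[s\mid Y,V]$. These scores are dense among the centered square-integrable functions of $(Y,V)$. Indeed, a centered function $b$ orthogonal to all of them satisfies $\mathbb E[b\mid Y,U]=0$. For almost every $y$, the Gaussian smoothing of $b(y,\cdot)$ then vanishes on a set of positive Lebesgue measure. Analyticity and uniqueness of Laplace transforms give $b=0$.

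Put $\psi^\varepsilon=S_{\{1-(1-\varepsilon)^2\}I}\,\psi_{\theta_0}$. By the implicit function theorem, the derivative of the target along the path is

$$
-H^{-1}\mathbb E[g_{\theta_0}s]=-H^{-1}\mathbb E\big[\psi^\varepsilon(Y,V)\,\mathbb E[s\mid Y,V]\big].
$$

The efficient influence function is therefore $-H^{-1}\psi^\varepsilon(Y,V)$.

For a linear tangent space, the convolution theorem bounds the limiting covariance of every regular estimator below by the covariance of the efficient influence function (van der Vaart, 1998, Theorem 25.20). It allows independent randomization and holds along subsequences. The bound here is $H^{-1}\operatorname{Cov}(\psi^\varepsilon(Y,V))H^{-\top}$.

Realize the noise as a Brownian motion. Then $\psi^\varepsilon(Y,V)$ is the conditional expectation of $\psi_{\theta_0}(Y,U+\xi)$ at time $(1-\varepsilon)^2$. Martingale convergence in $L^2$ gives $\operatorname{Cov}(\psi^\varepsilon(Y,V))\to\Omega^{\mathrm{EV}}$ as $\varepsilon\to0$. This proves the first claim.

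For the second claim, pass to a subsequence with $\Omega_N\to\Omega$. The log likelihood ratio of $Q_N^{\otimes N}$ to $Q^{\otimes N}$ is $N^{-1/2}\sum_is(Y_i,U_i)-\frac12\mathbb E[s^2]+o_p(1)$. By (A.4) and Lemma A.1(b), it is jointly asymptotically normal with $\sqrt N(\hat\theta-\theta_0)$. Their asymptotic covariance is

$$
-H^{-1}\mathbb E_*[Rs]=-H^{-1}\mathbb E[g_{\theta_0}s].
$$

This equals the derivative of the target, so Le Cam's third lemma shows that $\hat\theta$ is regular along the subsequence. The first claim gives $\Omega\succeq\Omega^{\mathrm{EV}}$, and (8) gives the reverse inequality. All subsequential limits therefore equal $\Omega^{\mathrm{EV}}$. □

#### A.2.8 Proof of Theorem 6

Condition on $Z$. Integrate the first $l$ blocks of $h$ against $\mu_1,\dots,\mu_l$, and keep the other blocks at their true values. The resulting sequence is a martingale in $l$, because $p_l$ and $\tilde X_l$ are determined before $W_l$ is drawn. This proves (4).

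As in the proof of Theorem 2, $M(\zeta)=\prod_l(1+\eta_l)$, now with $\eta_l=(W_l/p_l-1)z_l$ and $z_l=1-e^{-i\zeta\cdot a_l}$. The partial products of $|1+\eta_l|^2/(1+\kappa_l|z_l|^2)$ form a nonnegative martingale with mean one. By (A.6), almost surely,

$$
\prod_l(1+\kappa_l|z_l|^2)\le\exp\{(1-\varepsilon)|\omega|^2+(1+2B)|\tau|^2\}.
$$

The right side therefore bounds $\mathbb E[|M(\zeta)|^2\mid Z]$.

Apply Minkowski's inequality to (A.9), followed by the Cauchy–Schwarz inequality and Plancherel's identity. This gives

$$
\mathbb E[|TS\psi|^2\mid Z]\le(4\pi\varepsilon)^{-q/2}e^{(2+2B)|\tau|^2}\int\psi(v)^2e^{2\tau\cdot v}dv .
$$

Thus (A.10) holds with $C_0=(4\pi\varepsilon)^{-q/2}$. Step 3 of the proof of Theorem 2 yields (6) with constant $(6\rho/\sqrt{2\varepsilon})^q\le(5\rho/\sqrt\varepsilon)^q$.

For real $\omega$, we have $\mathbb E[|1+\eta_l|^4\mid Z,W_1,\dots,W_{l-1}]\le1+C_p\kappa_l|z_l|^2$. The corresponding supermartingale gives $\mathbb E|M(\omega)|^4\le e^{C_p|\omega|^2}$. The approximation (A.11) then shows that $|Tg_{\theta_0}|^2$ is uniformly integrable. The Lipschitz bound and the two-sided bounds on $\Omega_N$ follow as in the proof of Theorem 3.

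The units are now i.i.d., so both parts of Lemma A.1 hold with $R=F-\mathbb EF$, by the usual variance formula and the Lindeberg–Feller theorem. The proof of Theorem 1 then gives (7). □
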